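# THE COST OF AN UNKNOWN SOURCE IN MULTICHANNEL SUPER-RESOLUTION OF GENERIC SPIKE CLUSTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much resolution is lost when several sparse filters are probed by a common source that is entirely unknown. Each filter has at most $L$ spikes with real amplitudes, grouped in clusters of width proportional to $\Delta$. Each channel provides a fixed number, at least $2L^2$, of consecutive Fourier samples with error $\epsilon$, at frequencies where the source does not vanish. For almost every configuration, we find the exact order of the recovery error as $\Delta\to0$, for noise below a threshold that we also characterize. A known source gives amplitude errors of order $\epsilon\Delta^{-(2p-1)}$ in a cluster of $p$ spikes. For an unknown source, the exponent is an explicit function of the sizes of all clusters in all channels. If each of $N\ge2$ channels contains one cluster of $L\ge2$ spikes, it equals $2L-1+\lceil(2L-2)/(N-1)\rceil$. Thus two receivers nearly double the exponent, and no number of receivers restores it. In contrast, one isolated spike in any channel restores the known-source exponent for every cluster. The upper bounds cover all sparse solutions that fit the data.

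***Index Terms*—** Multichannel blind deconvolution, super-resolution, clustered spikes, noise amplification, sub-Nyquist sampling

## 1. INTRODUCTION

Receivers in radar, sonar, and ultrasound record delayed echoes of one pulse. Propagation often changes that pulse, so the delays must be estimated without knowing it. Mulleti, Lee, and Eldar [1] formulated this task as continuous-time sparse multichannel blind deconvolution, following their discrete-time study [2]. Their identifiability conditions use $2L^2$ Fourier samples from each of two $L$-sparse channels, however close the spikes are. They did not treat noise, but anticipated that the sensitivity would involve the minimum separation.

For a known pulse, this sensitivity is well understood. After the on-grid results of [3, 4], Batenkov, Goldman, and Yomdin [5] treated an off-grid cluster of $p$ spikes with spacing $\Delta$. At fixed bandwidth and noise $\epsilon\lesssim\Delta^{2p-1}$, the minimax errors are of order $\epsilon\Delta^{-(2p-1)}$ for the amplitudes and $\epsilon\Delta^{-(2p-2)}$ for the delays. Later work covers positive amplitudes [6], several dimensions [7], and mean-square error [8], again with a known response.

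Less is known for an unknown pulse. The results of [9, 10] require a common support across channels, and the error bound in [10] retains a term caused by the pulse. The method of [11] allows different supports and is evaluated numerically. A recent study [12] computes the local quantum information about the separation of two equally bright sources under an unknown response. To our knowledge, the blind counterpart of the exponent $2p-1$ has not been determined.

In this paper, we determine it for almost every configuration of clusters with real amplitudes and a common scale $\Delta\to0$. We assume that every channel has at least $2L^2$ consecutive Fourier samples, at which the source does not vanish. Let $p_1,\dots,p_M$ be the cluster sizes, pooled over $N\ge2$ channels, with an isolated spike counted as a cluster of size one. The exponent of cluster $i$ is

$$
\kappa_i=\min\Big\{m\ge 2p_i-1:\ \sum_{i'=1}^M (m+1-2p_{i'})_+\ \ge\ m-1\Big\}. \tag{1}
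$$

For $p_i\ge2$ and small enough noise, the amplitude and delay errors have exact orders $\epsilon\Delta^{-\kappa_i}$ and $\epsilon\Delta^{1-\kappa_i}$. With $\kappa=\max_i\kappa_i$, the noise threshold for resolving all the spikes is of order $\Delta^{\kappa}$ or $\Delta^{\kappa+1}$. We characterize the two cases and show that both occur.

These results differ from the known-pulse theory in that the accuracy in one cluster depends on the sizes of all the others. In particular, the sparsity and the order of the minimum separation do not determine the sensitivity. Unlike those of [5], our constants depend on the configuration and are not explicit. We do not propose an efficient algorithm.

Several tools come from earlier work. The cross-relation between channels is from [13] and is also the basis of [1, 2]. Moment-preserving perturbations and divided differences are used for clustered spikes in [14, 15]. Cumulants are used to remove a common Gaussian factor in [16]. Our uniqueness proof draws on the tangent-hyperplane method of [17] and the differential-algebraic view of observability in [18].

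Section 2 sets up the model. Section 3 proves the necessary conditions and then the matching sufficient conditions. Section 4 concludes.

*Notations:* We write $[N]=\{1,\dots,N\}$, $x_+=\max(x,0)$, and $\mathrm j=\sqrt{-1}$. The Fourier transforms of $f$ and $h_n$ are $F$ and $H_n$. A tuple is *generic* if its entries are algebraically independent over $\mathbb Q$. At a generic point, a rational map over $\mathbb Q$ has maximal Jacobian rank, and this rank equals the transcendence degree of its values.

## 2. PROBLEM FORMULATION

Consider $N\ge2$ outputs $y_n=f*h_n$, where $f$ is an unknown time-limited source. Time is scaled so that the delays lie in $[0,2\pi)$. As in [1], the data are Fourier samples $F(k)H_n(k)$, which can be computed from sub-Nyquist time samples. Here $k$ runs over a finite set $\mathcal K\subset\mathbb Z$ common to all channels.

Partition the cluster indices $[M]$ into nonempty sets $I_1,\dots,I_N$, and let

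$$
h_n(t)=\sum_{i\in I_n}\sum_{\ell=1}^{p_i}a_{i\ell}\,\delta(t-\tau_{i\ell}),\qquad \tau_{i\ell}=s_i+\Delta x_{i\ell}, \tag{2}
$$

with $s_i\in(0,2\pi)$ and $a_{i\ell},x_{i\ell}\in\mathbb R$. Put $L_n=\sum_{i\in I_n}p_i$, $L=\max_nL_n$, and $P=\sum_ip_i$. We assume that some $p_i\ge2$. In the Fourier domain,

$$
H_n(k)=\sum_{i\in I_n}e^{-\mathrm js_ik}B_i(-\mathrm j\Delta k),\qquad B_i(z)=\sum_\ell a_{i\ell}e^{x_{i\ell}z}. \tag{3}
$$

The *scene* $(s,a,x)$, the source, and $\mathcal K$ stay fixed as $\Delta\to0$. Constants may depend on them.

**Definition 1** (Feasible Pair). *A pair $(\hat f,\{\hat h_n\})$ is $\epsilon$-feasible if each $\hat h_n$ has at most $L_n$ spikes, with real amplitudes and arbitrary delays, and*

$$
|\hat F(k)\hat H_n(k)-F(k)H_n(k)|\le\epsilon,\qquad k\in\mathcal K,\ n\in[N]. \tag{4}
$$

If the noise is at most $\epsilon/2$, every pair that fits the data within $\epsilon/2$ is $\epsilon$-feasible. Conversely, an $\epsilon$-feasible pair and the true pair can produce identical data under such noise. Hence the feasible set governs the best worst-case accuracy of any method. A feasible pair need not be clustered.

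The samples cannot detect a common scaling of the filters, a common shift modulo $2\pi$, or a relabeling of the spikes within a channel. We call these operations *alignment*. The scene is *resolvable* at noise level $\epsilon(\Delta)$ if, for small $\Delta$, every family of $\epsilon(\Delta)$-feasible filters can be aligned to have the form (2), with parameters $(\hat a,\hat x)\to(a,x)$ as $\Delta\to0$. We study three questions.

**Q1** How strongly is noise amplified in each cluster?

**Q2** Up to what noise level is the scene resolvable?

**Q3** When does an unknown source cost nothing in the exponent?

## 3. STABILITY RESULTS

### 3.1. Cumulants of the Clusters

We exclude a set of scenes of Lebesgue measure zero by the following assumption.

**A1** The tuple of all $a_{i\ell}$ and $x_{i\ell}$ is generic.

A cluster of size $p$ is described by its mass $\mu=\sum_\ell a_\ell$, its centroid $\bar x=\sum_\ell a_\ell x_\ell/\mu$, and its *shape*

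$$
\sigma=(w_2,\dots,w_p,d_2,\dots,d_p),\qquad w_\ell=a_\ell/\mu,\quad d_\ell=x_\ell-x_1 .
$$

Here $w_1=1-\sum_{\ell\ge2}w_\ell$ and $d_1=0$. A shape is *regular* if all $w_\ell$ are nonzero and the $d_\ell$ are distinct. Its cumulants $c_r(\sigma)$ are the polynomials defined by

$$
E_\sigma(z)=\sum_\ell w_\ell e^{d_\ell z},\qquad \log E_\sigma(z)=\sum_{r\ge1}c_r(\sigma)\frac{z^r}{r!}.
$$

Those with $r\ge2$ do not depend on the labeling of the spikes.

A change of source can absorb a common change in the cumulants of all clusters. We therefore put $\mathbf c_m=(c_2,\dots,c_m)$ and consider the differences

$$
\Phi_m(\boldsymbol\sigma)=\big(\mathbf c_m(\sigma_i)-\mathbf c_m(\sigma_1)\big)_{i=2}^M,\qquad\boldsymbol\sigma=(\sigma_1,\dots,\sigma_M). \tag{5}
$$

For a given order $m$, let $\nu_i=(m+1-2p_i)_+$ and $\chi(m)=\sum_i\nu_i-(m-1)$. The inequality in (1) reads $\chi(m)\ge0$. For $m\ge2\max_ip_i-1$,

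$$
\chi(m)=(M-1)(m-1)-2(P-M), \tag{6}
$$

which is the number of components of $\Phi_m$ minus the number of its arguments. In particular, $\chi(\kappa)\ge0$ and $\chi(\kappa+1)>0$.

We compute the differential of $\Phi_m$ by duality. Let $\Pi_m=\operatorname{span}_{\mathbb C}\{\lambda^2,\dots,\lambda^m\}$. Pair $q=\sum q_r\lambda^r\in\Pi_m$ with $v=(v_2,\dots,v_m)$ by $\langle q,v\rangle=\sum q_rv_r$. Define

$$
(T_\sigma g)(\lambda)=\sum_\ell w_\ell\, g(\lambda+d_\ell),\qquad Q_\sigma(\lambda)=\prod_\ell(\lambda-d_\ell).
$$

The operator $T_\sigma$ preserves degrees and leading coefficients, so it is invertible on polynomials.

Let a dot denote a first-order variation. Since $g(\partial_z)(e^{dz}\phi)=e^{dz}g(\partial_z+d)\phi$, we have $g(\partial_z)(E_\sigma\phi)|_{0}=(T_\sigma g)(\partial_z)\phi|_{0}$. Taking $\phi=\dot E_\sigma/E_\sigma$ gives, whenever $T_\sigma g\in\Pi_m$,

$$
\langle T_\sigma g,\dot{\mathbf c}_m\rangle=\sum_\ell\big(\dot w_\ell\, g(d_\ell)+w_\ell\dot d_\ell\, g'(d_\ell)\big). \tag{7}
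$$

For $\deg g\le m$, the condition $T_\sigma g\in\Pi_m$ means $\sum w_\ell g(d_\ell)=\sum w_\ell g'(d_\ell)=0$. Hence, for a regular shape, (7) vanishes for all variations exactly when $g$ has a double zero at every $d_\ell$. The annihilator of the image of $d\mathbf c_m$ is therefore

$$
\mathcal N(\sigma)=\{T_\sigma(Q_\sigma^2A):\ \deg A\le m-2p\}\subseteq\Pi_m. \tag{8}
$$

This space has dimension $(m+1-2p)_+$, so $d\mathbf c_m$ is injective for $m\ge2p-1$.

Formula (8) defines a subspace of the same dimension for nonregular shapes too. We will specialize it to the shapes

$$
\sigma^\circ(\rho):\qquad w=(1,0,\dots,0),\quad d_\ell=(\ell-1)\rho,\quad\rho>0.
$$

There $T_\sigma$ is the identity, and $\mathcal N$ consists of the elements of $\Pi_m$ with double zeros at $\rho,\dots,(p-1)\rho$.

Call a subspace of $\Pi_m$ *uniform* if all maximal minors of a basis matrix, written in the monomials, are nonzero. For a subspace of codimension $b$ with a real basis, this means that every nonzero real element has more than $b$ nonzero coefficients. By Descartes' rule of signs, prescribing positive zeros with multiplicities defines a uniform subspace.

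**Lemma 1** (General Position). *Let $W_1,\dots,W_M\subseteq\Pi_m$ be uniform, and let $W^{(\rho)}=\{q(\lambda/\rho):q\in W\}$. For all positive $(\rho_1,\dots,\rho_M)$ outside a proper algebraic set,*

$$
\dim\sum_iW_i^{(\rho_i)}=\min\Big(m-1,\sum_i\dim W_i\Big).
$$

*Proof.* A general subspace of a uniform space is uniform, so we may assume that $D=\sum_i\dim W_i\le m-1$. Stack the basis matrices and keep the columns with exponents $2,\dots,D+1$. Laplace expansion writes the determinant as a sum over partitions $(J_1,\dots,J_M)$ of these exponents with $|J_i|=\dim W_i$. Each term is a nonzero constant times $\prod_i\rho_i^{-\sum_{r\in J_i}r}$. The partition into consecutive intervals, in order, is the only one producing its monomial. Hence the determinant is not identically zero. □

**Lemma 2** (Local Inversion). *Suppose that **A1** holds.*

1. *For $m\ge2$, $\ \dim\sum_i\mathcal N(\sigma_i)=\min(m-1,\sum_i\nu_i)$.*
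2. *If $p_i\ge2$, then $\|\hat\sigma_i-\sigma_i\|\le C\|\Phi_{\kappa_i}(\hat{\boldsymbol\sigma})-\Phi_{\kappa_i}(\boldsymbol\sigma)\|$ for all $\hat{\boldsymbol\sigma}$ near $\boldsymbol\sigma$.*
3. *For $m\ge\kappa$, the differential $d\Phi_m$ is injective at $\boldsymbol\sigma$.*

*Proof.* By Lemma 1, the first equality holds at suitable shapes $\sigma^\circ(\rho_i)$. The spaces (8) have bases that are polynomial over $\mathbb Q$ in the shapes, so it also holds at generic shapes.

Let $m=\kappa_i$ and $\dot{\boldsymbol\sigma}\in\ker d\Phi_m$. All clusters then have the same variation $v$ of $\mathbf c_m$. This vector is annihilated by $\sum_{i'}\mathcal N(\sigma_{i'})$, which equals $\Pi_m$ because $\chi(m)\ge0$. Thus $v=0$, and $m\ge2p_i-1$ gives $\dot\sigma_i=0$. Applying this to every cluster proves the third statement.

It also shows that $\Phi_{\kappa_i}$ and $(\Phi_{\kappa_i},\sigma_i)$ have the same rank at $\boldsymbol\sigma$. Both ranks are locally constant by genericity. By the constant rank theorem, $\sigma_i$ is locally an analytic function of $\Phi_{\kappa_i}$, which gives the second statement. □

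### 3.2. Necessary Conditions for Stable Recovery

Suppose that new clusters $\hat B_i$ have the true masses and centroids, and that their real shapes satisfy $\Phi_m(\hat{\boldsymbol\sigma})=\Phi_m(\boldsymbol\sigma)$. Taking logarithms shows that

$$
\hat B_i(z)\,\frac{B_1(z)}{\hat B_1(z)}-B_i(z)=O(z^{m+1}),\qquad i\in[M]. \tag{9}
$$

Choose $\hat F(k)=F(k)B_1(-\mathrm j\Delta k)/\hat B_1(-\mathrm j\Delta k)$ on $\mathcal K$. Such a time-limited source is obtained by convolving $f$ with one period of a real trigonometric polynomial. By (3) and (9), the resulting pair is $O(\Delta^{m+1})$-feasible.

**Theorem 1** (Lower Bound). *Suppose that **A1** holds and $p_i\ge2$. There are $c,\Delta_0>0$ such that, for $\Delta\le\Delta_0$ and $\epsilon\le\Delta^{\kappa_i}$, some $\epsilon$-feasible pair of the form (2) satisfies*

$$
|\hat w_{i\ell}-w_{i\ell}|\ge c\,\epsilon\Delta^{-\kappa_i},\qquad
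|(\hat\tau_{i\ell}-\hat\tau_{i\ell'})-(\tau_{i\ell}-\tau_{i\ell'})|\ge c\,\epsilon\Delta^{1-\kappa_i} \tag{10}
$$

*for all $\ell\ne\ell'$.*

*Proof.* Put $p=p_i$ and $m=\kappa_i-1$, and omit the index $i$ from $w$ and $d$. We first show that neither $\dot w_p$ nor $\dot d_p$ vanishes identically on $\ker d\Phi_m$. Let $g$ be the Hermite interpolant of degree at most $2p-1$ with either

$$
g(d_\ell)=\delta_{\ell p}-w_p,\quad g'(d_\ell)=0,\qquad\text{or}\qquad g(d_\ell)=0,\quad g'(d_\ell)=\delta_{\ell p}-\delta_{\ell1}\frac{w_p}{w_1}.
$$

Then $q=T_{\sigma_i}g\in\Pi_{2p-1}$. By (7), $\langle q,\dot{\mathbf c}_{2p-1}\rangle$ equals $\dot w_p$ in the first case and $w_p\dot d_p$ in the second. The polynomial $q$ depends rationally on the shape and is defined at $\sigma^\circ(\rho)$.

At $\sigma^\circ(1)$, and for any order at least $2p-1$, the space $\mathcal N+\mathbb Cq$ has codimension $2p-3$. Its elements have double zeros at $0,1,\dots,p-2$. In the second case they also vanish at $p-1$, so they have $2p-3$ positive zeros. In the first case their derivatives vanish at $p-1$, and Rolle's theorem gives $2p-3$ positive zeros of the derivative of each real element. Descartes' rule shows that the space is uniform in both cases. The corresponding space at $\sigma^\circ(\rho)$ is its dilate.

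Suppose that $m=2p-2$. Uniformity at order $2p-1$ gives $q_{2p-1}\ne0$ at $\sigma^\circ(1)$, and hence at $\sigma_i$. Vary only $\sigma_i$, in a nonzero direction in $\ker d\mathbf c_{2p-2}$. Injectivity of $d\mathbf c_{2p-1}$ gives $\dot c_{2p-1}\ne0$, so the pairing with $q$ is nonzero.

Otherwise $m\ge2p-1$, and $\chi(m)<0$ by the minimality in (1). Lemma 1 shows that $q$ and the bases of all the spaces $\mathcal N(\sigma_{i'})$ are linearly independent at suitable special shapes, and hence at $\boldsymbol\sigma$. Choose $v$ annihilated by all $\mathcal N(\sigma_{i'})$ with $\langle q,v\rangle\ne0$. Then $v$ is a variation of $\mathbf c_m$ for every cluster, which gives the required element of $\ker d\Phi_m$.

By relabeling, the same conclusion holds for every weight and every delay difference of cluster $i$. Some real kernel vector therefore changes all of them. Since $\Phi_m$ has locally constant rank, this vector is tangent to a real-analytic curve $\hat{\boldsymbol\sigma}(t)$ in the level set through $\boldsymbol\sigma$.

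Along this curve, the left side of (9) is analytic in $(t,z)$ and vanishes at $t=0$. It is therefore $O(|t||z|^{\kappa_i})$, and the pair is $O(|t|\Delta^{\kappa_i})$-feasible. Take $t$ to be a small constant times $\epsilon\Delta^{-\kappa_i}$. □

The quantities in (10) are invariant under scaling and shift. The perturbation is also small enough that relabeling does not help.

Theorem 1 uses shapes near the true ones. A distant set of shapes can cause a second obstruction.

**Definition 2** (Twin). *An $m$-twin of the scene is a list $\boldsymbol\sigma'$ of $M$ real regular shapes, of sizes $p_i'\ge1$ with $\sum_{i\in I_n}p_i'=L_n$ for all $n$, such that $\Phi_m(\boldsymbol\sigma')=\Phi_m(\boldsymbol\sigma)$ and $\boldsymbol\sigma'$ is not obtained from $\boldsymbol\sigma$ by relabeling within clusters.*

By (9), an $m$-twin prevents resolution at noise $C\Delta^{m+1}$ for some constant $C$.

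**Theorem 2** (Existence of Twins).

1. *Suppose that **A1** holds, $m\ge\kappa$, and $\chi(m)>0$. Then there is no $m$-twin. In particular, there is never a $(\kappa+1)$-twin under **A1**.*
2. *Let $M=N=2$ and $p_1,p_2\ge2$, so that $\kappa=2P-3$ and $\chi(\kappa)=0$. Then all scenes in some nonempty open set, with signed amplitudes, have a $\kappa$-twin.*

*Proof of part 1.* Suppose that $\boldsymbol\sigma'$ is an $m$-twin. By Lemma 2, the field $\mathbb E=\mathbb Q(\Phi_m(\boldsymbol\sigma))$ has transcendence degree $2(P-M)$. This is the number of coordinates of $\boldsymbol\sigma$ and also of $\boldsymbol\sigma'$. Both tuples are therefore transcendence bases of the algebraic closure $\overline{\mathbb E}$. In particular, $\boldsymbol\sigma'$ is generic and $d\Phi_m$ is injective there, so $m\ge2p_i'-1$ for all $i$.

The vector $v=\mathbf c_m(\sigma_i')-\mathbf c_m(\sigma_i)$ is independent of $i$. It suffices to prove that $v=0$. Indeed, the centered measures of mass one defined by $\sigma_i$ and $\sigma_i'$ then share $m+1\ge p_i+p_i'$ consecutive moments, starting at order zero. They coincide by the Vandermonde determinant, contrary to Definition 2.

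Let $J=\{i:\nu_i>0\}$. Since $\nu_i\le m-1$ and $\chi(m)>0$, we have $|J|\ge2$. Renumber so that $1,2\in J$. We will use the fact that a derivation of a field of characteristic zero extends uniquely to its algebraic closure.

*Case $|J|=2$.* Put $u_r=c_r(\sigma_2)-c_r(\sigma_1)$, and define $u_r'$ similarly. We have $m-1\ge2p_i-1$ for $i=1,2$, and $(\nu_1-1)+(\nu_2-1)\ge m-2$. Lemma 2, applied to these two clusters at order $m-1$, shows that $\sigma_1$ and $\sigma_2$ are algebraic over $\mathbb Q(u_2,\dots,u_{m-1})$.

Define a derivation $\mathcal D$ of $\overline{\mathbb E}$ by $\mathcal Dd_{i\ell}=0$ and $\mathcal Dw_{i\ell}=w_{i\ell}(d_{i\ell}-c_1(\sigma_i))$. It generates the flow $E_\sigma(z)\mapsto E_\sigma(z+t)/E_\sigma(t)$, so $\mathcal Du_r=u_{r+1}$. Define $\mathcal D'$ in the same way from $\boldsymbol\sigma'$.

Because $u_r=u_r'$ for $2\le r\le m$, the two derivations agree on $u_2,\dots,u_{m-1}$. Hence they agree on $\mathbb Q(\sigma_1,\sigma_2)$. Induction now gives $u_r=u_r'$ for every $r\ge2$. Thus, for some real $\theta$,

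$$
E_{\sigma_1}E_{\sigma_2'}=e^{\theta z}E_{\sigma_2}E_{\sigma_1'}.
$$

Read this identity in the group algebra of the group generated by all its exponents, which is a Laurent polynomial ring. By genericity, the Newton polytopes of $E_{\sigma_1}$ and $E_{\sigma_2}$ lie in subspaces that meet only at zero. The Newton polytope of a common factor is a Minkowski summand of both, so it is a point. Thus $E_{\sigma_1}$ and $E_{\sigma_2}$ are coprime, and the same holds for the primed pair. Unique factorization makes $E_{\sigma_1'}/E_{\sigma_1}$ a single exponential. Hence $v=0$.

*Case $|J|\ge3$.* By (8), the annihilator of the image of $d\Phi_m$ at $\boldsymbol\sigma$ is identified with

$$
Z(\boldsymbol\sigma)=\Big\{(q_i)_{i}:\ q_i\in\mathcal N(\sigma_i),\ \sum_iq_i=0\Big\}.
$$

The images at $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ coincide, because each is spanned by applying all derivations of $\overline{\mathbb E}$ to their common value of $\Phi_m$. Therefore $Z(\boldsymbol\sigma)=Z(\boldsymbol\sigma')$.

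We claim that some element of $Z(\boldsymbol\sigma)$ has $(q_1,q_2)$ generic. For $i\in J$, consider the polynomial map

$$
\Psi_i(\sigma,A)=T_\sigma(Q_\sigma^2A),\qquad\deg A<\nu_i,
$$

between spaces of dimension $m-1$. Restrict to the Zariski-open set of complex shapes on which the spaces $\mathcal N$, for $i\in J$, span $\Pi_m$. Over this set, the solutions of $\sum_{i\in J}\Psi_i=0$ form a vector bundle $\mathcal Z$ of rank $\chi(m)$. It is irreducible and defined over $\mathbb Q$.

It suffices to find a point of $\mathcal Z$ where every $d\Psi_i$ is invertible. The image of $\mathcal Z$ then contains an open subset of $\{\sum_{i\in J}q_i=0\}$, so it projects densely to $(q_1,q_2)$ because $|J|\ge3$. A generic point of $\mathcal Z$ lying over the true shapes then proves the claim.

Take the shapes $\sigma^\circ(\rho_i)$ with general $\rho_i$. For $k\in[p_i]$, the extra condition $A_i(k\rho_i)=0$ replaces the $i$-th space by a dilate of a uniform space of one dimension less. By Lemma 1 and $\chi(m)\ge1$, the spaces still span $\Pi_m$. The condition therefore defines a proper subspace of the fiber of $\mathcal Z$. Choose a point of the fiber with $A_i(k\rho_i)\ne0$ for all $i\in J$ and $k\in[p_i]$.

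Omit $i$ and put $g=Q^2A$. The partial derivatives of $\Psi$ with respect to the weights, the delays, and the coefficients of $A$ are, respectively,

$$
g(\lambda+k\rho)-g(\lambda),\qquad-\frac{2g(\lambda)}{\lambda-k\rho},\qquad\lambda^rQ^2,
$$

where $k\in[p-1]$ and $0\le r<\nu$. Suppose that a linear combination of these vanishes. Evaluating at $k'\rho$, $k'\in[p-1]$, leaves only the first group, with matrix $[g((k+k')\rho)]$. Its entries vanish for $k+k'<p$ and equal $g(p\rho)\ne0$ for $k+k'=p$. Thus the first group has zero coefficients. Differentiating at $k\rho$ then eliminates the second group, since $A(k\rho)\ne0$. The third group is independent. This proves the claim.

For $i=1,2$, the $m-1$ independent coefficients of $q_i$ are polynomials in the $m-1$ coordinates of $(\sigma_i,A_i)$. Hence $\sigma_i$ is algebraic over $\mathbb Q(q_i)$. Since $q_i\in\mathcal N(\sigma_i')$, the same count applies to $\sigma_i'$. The entries of $v$ are thus algebraic over both $\mathbb Q(q_1)$ and $\mathbb Q(q_2)$. These fields are algebraically independent, so the entries of $v$ are algebraic numbers.

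Finally, consider the derivation $\sum d_{i\ell}\,\partial/\partial d_{i\ell}$ and its primed counterpart. Each multiplies its own $r$-th cumulants by $r$. They agree on $\mathbb E$, and hence on $\overline{\mathbb E}$. This common derivation maps $v_r$ to $rv_r$, but it kills algebraic numbers. Thus $v=0$. □

*Proof of part 2.* We construct real regular $\boldsymbol\sigma,\boldsymbol\sigma'$ of the same sizes with equal $\Phi_\kappa$, with $d\Phi_\kappa$ invertible at both, and with different third cumulants. The inverse function theorem then gives the open set.

For $p=2$, use local coordinates $(V,S)$ in which the centered delays are the roots of $\lambda^2-S\lambda-V$. The shape is real and regular when $V\ne0$ and $S^2+4V>0$. The recurrence for the moments gives

$$
\mathbf c_5=(V,\ SV,\ S^2V-2V^2,\ S^3V-8SV^2).
$$

Take $(V,S)=(-6,-8)$ and $(4,12)$. Both have $c_3=48$ and $c_5=48\cdot112$, so reversing the sign of $S$ in both preserves $\Phi_5$. Up to nonzero factors, the columns of $d\Phi_5$ are

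$$
(1,-8,88,-1280),\quad(0,1,-16,240),\quad(1,12,128,960),\quad(0,1,24,400).
$$

Their determinant has absolute value $160000$. By symmetry, the differential is also invertible at the reversed pair. This settles $p_1=p_2=2$.

Suppose that the construction is done at order $m=2P-3$. Add a spike to cluster 2 by replacing $E_{\sigma_2}(z)$ with $E_{\sigma_2}(z)+\alpha\rho^{m+1}e^{z/\rho}$ and renormalizing. Before renormalization, the $r$-th moment changes by $\alpha\rho^{m+1-r}$. Hence the cumulant differences $u_2,\dots,u_{m+1}$ and the product $\rho u_{m+2}$ extend analytically to $\rho=0$. There $u_2,\dots,u_m$ are unchanged, $u_{m+1}$ is increased by $\alpha$, and $\rho u_{m+2}=\alpha$. For $\alpha\ne0$, the map

$$
(\boldsymbol\sigma,\alpha,\rho)\mapsto(u_2,\dots,u_{m+1},1/u_{m+2})
$$

is therefore a local diffeomorphism at $\rho=0$. The same holds at $\boldsymbol\sigma'$.

Choose nonzero $\alpha,\alpha'$ so that the two images agree. A nearby value with nonzero last coordinate has two preimages with $\rho,\rho'\ne0$. These have all the required properties at order $m+2$. A spike is added to cluster 1 in the same way, and induction completes the proof. □

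### 3.3. Sufficient Conditions from Fourier Measurements

For the upper bound we need two more assumptions. The first again excludes only a set of measure zero. The second applies the sample count of [1] to every channel.

**A2** The numbers $s_1,\dots,s_M,\pi$ are linearly independent over $\mathbb Q$.

**A3** The set $\mathcal K$ consists of at least $2L^2$ consecutive integers, and $F(k)\ne0$ on $\mathcal K$.

The following standard estimate separates clusters that have different limits.

**Lemma 3** (Separating Clusters). *Let $\gamma_1,\dots,\gamma_R$ be distinct modulo $2\pi$, and let $\mathcal K$ consist of consecutive integers. Consider sequences of sums $G_1,\dots,G_R$ of exponentials $e^{-\mathrm j\xi\omega}$, with fixed numbers of terms totaling at most $|\mathcal K|$, in which all $\xi\to0$. Then, for large indices and uniformly on any fixed complex disc,*

$$
|G_r(\omega)|\le C\max_{k\in\mathcal K}\Big|\sum_{r'}e^{-\mathrm j\gamma_{r'}k}G_{r'}(k)\Big|.
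$$

*Proof.* Expand each $G_r$ in the Newton divided differences of $\xi\mapsto e^{-\mathrm j\xi\omega}$ at its frequencies. These converge locally uniformly to $(-\mathrm j\omega)^b/b!$, $b=0,1,\dots$. The matrix taking the expansion coefficients to the samples therefore tends to a confluent Vandermonde matrix of full column rank. □

**Theorem 3** (Upper Bound). *Suppose that **A1**–**A3** hold. Put $m=\kappa$ if the scene has no $\kappa$-twin, and $m=\kappa+1$ otherwise. There are $c,C,\Delta_0>0$ such that, for $\Delta\le\Delta_0$ and $0\le\epsilon\le c\Delta^m$, every $\epsilon$-feasible pair has exactly $L_n$ spikes in channel $n$ and can be aligned so that*

$$
|\hat a_{i\ell}-a_{i\ell}|\le C\epsilon\Delta^{-\kappa_i},\qquad|\hat\tau_{i\ell}-\tau_{i\ell}|\le C\epsilon\Delta^{1-\kappa_i} \tag{11}
$$

*for all $i,\ell$. If $p_i=1$, both errors are at most $C\epsilon$.*

*Proof.* By Theorem 2, there is no $m$-twin. Take any sequence of feasible pairs with $\Delta\to0$ and $\epsilon/\Delta^m\to0$. It suffices to prove the conclusion along a subsequence with some constant $C$, since a failure of the theorem would produce a sequence that violates it with $C\to\infty$. We pass to subsequences without further comment.

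*Step 1: A cross-relation in independent variables.* We have

$$
F(H_n\hat H_{n'}-H_{n'}\hat H_n)=(FH_n-\hat F\hat H_n)\hat H_{n'}-(FH_{n'}-\hat F\hat H_{n'})\hat H_n.
$$

Thus (4) and **A3** give

$$
\max_{\mathcal K}|H_n\hat H_{n'}-H_{n'}\hat H_n|\le C\epsilon\max_{n''\in[N],\,k\in\mathcal K}|\hat H_{n''}(k)|. \tag{12}
$$

This inequality is invariant under alignment. The true samples tend to a nonzero vector, because the masses are nonzero and the $s_i$ are distinct. The last maximum is therefore eventually nonzero, and we scale it to one.

We may assume that the numbers of spikes are constant and that every delay converges in $\mathbb R/2\pi\mathbb Z$. Grouping the spikes by their limits gives $\hat H_n(k)=\sum_\gamma e^{-\mathrm j\gamma k}G_{n,\gamma}(k)$, where the frequencies of each $G_{n,\gamma}$ tend to zero. By Lemma 3, these functions are locally bounded, so we may assume that they converge locally uniformly. Some $G_{n,\gamma_0}$ has a nonzero limit.

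Put $\beta_i(\omega)=B_i(-\mathrm j\Delta\omega)$, which tends to $\mu_i$. By **A2**, the points $\gamma_0+\alpha\cdot s$, $\alpha\in\mathbb Z^M$, are distinct modulo $2\pi$. Define Laurent polynomials in $X=(X_1,\dots,X_M)$ by

$$
\mathcal H_n=\sum_{i\in I_n}\beta_i(\omega)X_i,\qquad\mathcal G_n=\sum_{\alpha\in\mathbb Z^M}G_{n,\gamma_0+\alpha\cdot s}(\omega)X^\alpha .
$$

Spikes with other limits are left out for now. The sum on the left of (12) has at most $2L^2$ terms. Lemma 3 therefore gives, coefficientwise and uniformly for $|\omega|\le1$,

$$
\mathcal H_n\mathcal G_{n'}-\mathcal H_{n'}\mathcal G_n=O(\epsilon). \tag{13}
$$

Denote limits by the superscript $\infty$. One $\mathcal G_n^\infty$ is nonzero, so (13) shows that all are. Choose $|\omega^*|<1$ and $X^*\in(\mathbb Q\setminus\{0\})^M$ at which no $\mathcal G_n^\infty$ or $\mathcal H_n^\infty$ vanishes. On a fixed complex neighborhood of this point,

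$$
\mathcal G_n/\mathcal G_{n'}=\mathcal H_n/\mathcal H_{n'}+O(\epsilon). \tag{14}
$$

*Step 2: The feasible parameters have a generic limit.* For $i\in I_n$, fix some $n'\ne n$ and set

$$
R_i[\mathcal G]=\frac{\mathcal G_{n'}}{\mathcal G_1}\,\frac{\partial}{\partial X_i}\Big(\frac{\mathcal G_n}{\mathcal G_{n'}}\Big)\Big|_{X=X^*}.
$$

Then $R_i[\mathcal H]=\beta_i/\mathcal H_1$. By (14) and Cauchy's estimates, $R_i[\mathcal G]/R_1[\mathcal G]=\beta_i/\beta_1+O(\epsilon)$ on a fixed disc about $\omega^*$.

Change the variable to $z=-\mathrm j\Delta(\omega-\omega^*)$. The Taylor coefficients in $z$ of orders $0,\dots,m$ on the two sides differ by $O(\epsilon\Delta^{-m})$, which tends to zero. Also $\beta_i=B_i(z-\mathrm j\Delta\omega^*)$. Hence these coefficients converge to the vector $\eta$ of the corresponding Taylor coefficients of $B_i/B_1$, $i=2,\dots,M$.

The field $\mathbb Q(\eta)$ is generated by the mass ratios, the centroid differences, and $\Phi_m(\boldsymbol\sigma)$. By **A1** and Lemma 2, its transcendence degree is $2(M-1)+2(P-M)=2P-2$.

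Number the $P'\le P$ spikes present in the $\mathcal G_n$ by $u$, with spike 1 in channel 1. A spike with amplitude $\hat a_u$ and delay $\gamma_0+\alpha_u\cdot s+\xi_u$ contributes $\hat a_ue^{-\mathrm j\xi_u\omega}X^{\alpha_u}$. Divide all $\mathcal G_n$ by $\hat a_1e^{-\mathrm j\xi_1\omega}$, which does not change their ratios. The contribution becomes $b_ue^{y_uz}X^{\alpha_u}$, where

$$
y_u=\frac{\xi_u-\xi_1}{\Delta},\qquad b_u=\frac{\hat a_u}{\hat a_1}\,e^{-\mathrm j\Delta y_u\omega^*}. \tag{15}
$$

The Taylor coefficients of the functions $R_i[\mathcal G]/R_1[\mathcal G]$ are thus the values of a fixed rational map $\Theta$ over $\mathbb Q$ at $\zeta=(b_u,y_u)_{u\ge2}$. Its denominators do not vanish along the sequence, and $\Theta(\zeta)\to\eta$.

We may assume that $\zeta\to\zeta^\infty$ in the projective space $\mathbb P^{2P'-2}$. The point $(\zeta^\infty,\eta)$ lies in the closure of the graph of $\Theta$. This closure is an irreducible variety over $\mathbb Q$ of dimension $2P'-2$, while the point has transcendence degree at least $2P-2$. Therefore $P'=P$, and the point lies on no proper subvariety defined over $\mathbb Q$.

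It follows that no spike was left out and that channel $n$ has $L_n$ spikes. Moreover, $\zeta^\infty$ is finite and generic, and $\Theta(\zeta^\infty)=\eta$. By (15), $\hat a_u/\hat a_1\to b_u^\infty$, so $\zeta^\infty$ is real.

*Step 3: The limit is the true scene.* Let $\Gamma_n=\sum b_u^\infty X^{\alpha_u}$, summed over channel $n$. By genericity, no cancellation occurs in these sums. Setting $z=0$ in (14) and taking limits gives

$$
\Gamma_n\mathcal H_1^\infty=\Gamma_1\mathcal H_n^\infty .
$$

For $n\ne1$, the linear forms $\mathcal H_1^\infty$ and $\mathcal H_n^\infty$ involve disjoint variables, so they are coprime. The Laurent polynomials $\Gamma_1$ and $\Gamma_n$ are also coprime. To see this, let $\mathbb F$ be the algebraic closure of the field generated by the coefficients of $\Gamma_1$. Any nonmonomial factor of $\Gamma_1$ has a zero with nonzero coordinates in $\mathbb F$. But $\Gamma_n$ cannot vanish there, since its coefficients are algebraically independent over $\mathbb F$.

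Unique factorization gives $\Gamma_n=bX^\alpha\mathcal H_n^\infty$, with the same monomial for all $n$. Consequently every spike in channel $n$ has $X^{\alpha_u}=X^\alpha X_i$ for some $i\in I_n$, and every such $i$ occurs.

Let $B_i'(z)=\sum b_u^\infty e^{y_u^\infty z}$, summed over the spikes assigned to $i$. The identity $\Theta(\zeta^\infty)=\eta$ now reads

$$
B_i'/B_1'=B_i/B_1+O(z^{m+1}).
$$

The shapes of the $B_i'$ are real and regular, and they have the true value of $\Phi_m$. There is no $m$-twin, so they are the true shapes after relabeling. The terms of orders zero and one show that the mass ratios and centroid differences also agree.

The feasible filters can therefore be aligned to have the form (2), with $(\hat a,\hat x)\to(a,x)$. We choose the alignment so that cluster 1 has exactly its true mass and centroid.

*Step 4: The error rates.* Apply Lemma 3 to (12) for the aligned filters. The points $s_i+s_{i'}$ with $i\in I_n$, $i'\in I_{n'}$, and $n\ne n'$ are distinct modulo $2\pi$. Hence $\beta_i\hat\beta_{i'}-\beta_{i'}\hat\beta_i=O(\epsilon)$ on the unit disc for clusters in different channels. Two clusters in the same channel can each be compared with a cluster in another channel. Since $\hat\beta_i/\beta_i\to1$, we obtain

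$$
\log(\hat\beta_i/\beta_i)-\log(\hat\beta_1/\beta_1)=O(\epsilon),\qquad|\omega|\le1,\quad i\in[M].
$$

By Cauchy's estimates at $\omega=0$, the masses have errors $O(\epsilon)$, the centroids have errors $O(\epsilon/\Delta)$, and

$$
\Phi_r(\hat{\boldsymbol\sigma})-\Phi_r(\boldsymbol\sigma)=O(\epsilon\Delta^{-r}),\qquad2\le r\le\kappa .
$$

Lemma 2 gives $\hat\sigma_i-\sigma_i=O(\epsilon\Delta^{-\kappa_i})$ for $p_i\ge2$. The parameters $a_{i\ell},x_{i\ell}$ are polynomials in the mass, centroid, and shape of cluster $i$, so (11) follows. For $p_i=1$, the mass and centroid estimates give the stated bounds directly. □

Theorems 1 and 3 answer **Q1**. Together with (9) and Theorem 2, they also answer **Q2**.

**Corollary 1** (Resolution Threshold). *Suppose that **A1**–**A3** hold. A scene with no $\kappa$-twin is resolvable if and only if $\epsilon=o(\Delta^\kappa)$. This case applies whenever $\chi(\kappa)>0$. A scene with a $\kappa$-twin is resolvable for $\epsilon\le c\Delta^{\kappa+1}$ and is not resolvable for $\epsilon\ge C\Delta^{\kappa+1}$, for some constants $c,C>0$.*

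To answer **Q3**, put $m=2p_i-1$ in (1). Cluster $i$ attains the known-source exponent exactly when

$$
\sum_{i'}(p_i-p_{i'})_+\ge p_i-1 .
$$

One isolated spike in any channel meets this condition for every cluster, and its position need not be known. Two clusters of size two meet it for every cluster of size at least three. If there is no isolated spike, the smallest cluster always loses at least one power of $\Delta$.

If every channel contains a single cluster of $L\ge2$ spikes, then

$$
\kappa=2L-1+\Big\lceil\frac{2L-2}{N-1}\Big\rceil .
$$

The exponent is $4L-3$ for two receivers. It falls to $2L$ at $N=2L-1$ and stays there. Twins of order $\kappa$ can occur only when $N-1$ divides $2L-2$.

The table lists some cases with $L=4$. All have minimum separation of order $\Delta$ and known-source exponent $7$.

| Cluster sizes in each channel | $\kappa$ |
|---|---|
| $(4),(4)$ | 13 |
| $(4),(4),(4)$ | 10 |
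| $(4)$ in each of seven or more channels | 8 |
| $(4),(2,2)$ | 7 |
| $(4),(3,1)$ | 7 |

## 4. CONCLUSION

For almost every real clustered scene, and with at least $2L^2$ consecutive Fourier samples per channel at which the source does not vanish, we determined the order of noise amplification as the clusters shrink. We also characterized the noise threshold for resolving the scene. The exponents depend only on the pooled cluster sizes, so each cluster helps to calibrate the source as an extra receiver would. When all clusters have the same size, at least two, extra receivers reduce the loss to one power of the separation, whereas one isolated echo removes it. Constants that are uniform over scenes, and efficient algorithms attaining these rates, remain open.
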